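# A SHORT PROOF OF THE IMPROVED CONVERGENCE THEOREM FOR THE GENERAL MODULUS-BASED MATRIX SPLITTING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Wu and Li [J. Appl. Anal. Comput. 15 (2025) 951–957] gave a lower bound on the parameter matrix that ensures convergence of the general modulus-based matrix splitting (GMMS) method for linear complementarity problems with an $H_+$-matrix and an $H$-splitting. This note proves their theorem from the triangle inequality and Banach's fixed point theorem. No case distinction, spectral radius or quoted estimate of an inverse matrix is needed. Under the same assumptions, the proof also yields the unique solvability of the problem and an explicit contraction factor.

**Keywords** Linear complementarity problems, GMMS method, $H$-splitting, contraction.

**MSC(2010)** 65F10, 90C33.

## 1. Introduction

Given $A\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z\in\mathbb{R}^n$ with

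$$z\ge 0,\quad w:=Az+q\ge 0,\quad z^Tw=0. \tag{1.1}$$

Fix positive diagonal matrices $\Omega_1,\Omega_2$ and a splitting $A\Omega_1=M-N$. With absolute values taken entrywise, the formulas

$$z=\Omega_1(|x|+x),\quad w=\Omega_2(|x|-x) \tag{1.2}$$

map $\mathbb{R}^n$ bijectively onto the set of pairs $z,w\ge0$ with $z^Tw=0$, the inverse being $x=\frac12(\Omega_1^{-1}z-\Omega_2^{-1}w)$. They turn $w=Az+q$ into

$$(\Omega_2+M)x=Nx+(\Omega_2-A\Omega_1)|x|-q. \tag{1.3}$$

Thus the solutions of (1.1) and (1.3) correspond one to one. Equation (1.3) leads to the general modulus-based matrix splitting (GMMS) method of Li [6].

**Method 1.1.** [6] Starting from $x^{(0)}\in\mathbb{R}^n$, solve

$$(\Omega_2+M)x^{(k+1)}=Nx^{(k)}+(\Omega_2-A\Omega_1)|x^{(k)}|-q,\quad k=0,1,2,\dots, \tag{1.4}$$

and put $z^{(k+1)}=\Omega_1(|x^{(k+1)}|+x^{(k+1)})$.

The choice $\Omega_1=\gamma^{-1}I$, $\Omega_2=\gamma^{-1}\Omega$ with $\gamma>0$ gives the modulus-based matrix splitting (MMS) method of Bai [1].

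We use the following notation. Inequalities between vectors or matrices are entrywise, and $e=(1,\dots,1)^T$. The diagonal part of $A=(a_{ij})$ is $D_A$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$, and $A$ is strictly diagonally dominant (SDD) if $\langle A\rangle e>0$. A nonsingular $M$-matrix is an invertible matrix $C=(c_{ij})$ with $c_{ij}\le0$ for $i\ne j$ and $C^{-1}\ge0$. Its diagonal is positive, because $1=(CC^{-1})_{ii}\le c_{ii}(C^{-1})_{ii}$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. We call $M-N$ an $H$-splitting if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix.

For $H_+$-matrices, convergence conditions were obtained for the MMS method in [1, 10] and for the GMMS method in [6]. Liu, Wu and Li [7] weakened them as follows.

**Theorem 1.1.** [7, Theorem 2.1] *Suppose that $A$ is an $H_+$-matrix, that $\Omega_1,\Omega_2,V$ are positive diagonal matrices, and that $A\Omega_1=M-N$ is an $H$-splitting for which $(\langle M\rangle-|N|)V$ is SDD. If*

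$$\Omega_2e>D_A\Omega_1e-\frac12V^{-1}(\langle A\Omega_1\rangle+\langle M\rangle-|N|)Ve, \tag{1.5}$$

*then Method 1.1 converges from every $x^{(0)}\in\mathbb{R}^n$.*

Condition (1.5) is required for just one such $V$. Every $H$-splitting admits a $V$ with the SDD property, for instance the one given by $Ve=(\langle M\rangle-|N|)^{-1}e$.

The proof in [7] bounds the error by means of the matrix

$$T=(\Omega_2+\langle M\rangle)^{-1}(|N|+|\Omega_2-A\Omega_1|).$$

It then estimates the spectral radius of $T$ in two cases, according as the diagonal of $\Omega_2$ lies above or below that of $A\Omega_1$. We know of no other proof of Theorem 1.1. The same plan is followed for related methods in [4, Theorem 4.4] and [5, Theorem 4.1], and the latter contains a bound of the same shape as (1.5) for a narrower class of splittings.

The aim of this note is a simpler proof of Theorem 1.1, which shows directly that the step (1.4) is a contraction.

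## 2. Main result

Throughout this section, $M=(m_{ij})$, $N=(n_{ij})$, $\Omega_2=\operatorname{diag}(\omega_i)$ and

$$B=(b_{ij})=A\Omega_1,\quad v=Ve,\quad \|y\|=\max_{1\le j\le n}\frac{|y_j|}{v_j}.$$

The right and left sides of (1.4) are measured by the vectors

$$r=(|N|+|\Omega_2-B|)v,\qquad s=(\Omega_2+\langle M\rangle)v.$$

We begin by comparing them.

**Lemma 2.1.** *Under the assumptions of Theorem 1.1, $m_{ii}>0$ for all $i$, and $0\le r<s$.*

**Proof.** Put $C=\langle M\rangle-|N|$ and $D=D_A\Omega_1$. As $CV$ is SDD with positive diagonal, $Cv>0$. Also $\langle B\rangle\ge C$, since $|b_{ii}|\ge|m_{ii}|-|n_{ii}|$ and $|b_{ij}|\le|m_{ij}|+|n_{ij}|$. Hence

$$(\langle B\rangle+C)v>0. \tag{2.1}$$

The off-diagonal entries of $\langle B\rangle+C$ are nonpositive, so (2.1) forces its diagonal entries to be positive. Since $b_{ii}>0$, these equal $(m_{ii}+|m_{ii}|)-(n_{ii}+|n_{ii}|)$. Therefore $m_{ii}>0$.

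Multiplying (1.5) by $2V$ gives $(\langle B\rangle+C)v>2(D-\Omega_2)v$. Because $\max\{0,2t\}=|t|+t$, this combines with (2.1) into

$$(\langle B\rangle+C)v>(|D-\Omega_2|+D-\Omega_2)v. \tag{2.2}$$

In view of $|\Omega_2-B|=|D-\Omega_2|+D-\langle B\rangle$, inequality (2.2) is exactly $s>r$. Clearly $r\ge0$. □

The next result contains Theorem 1.1.

**Theorem 2.1.** *Under the assumptions of Theorem 1.1, $\Omega_2+M$ is nonsingular, (1.3) has a unique solution $x^*$, and for every $x^{(0)}\in\mathbb{R}^n$*

$$\|x^{(k)}-x^*\|\le\theta^k\|x^{(0)}-x^*\|,\quad k\ge1,\qquad\text{where }\ \theta=\max_{1\le i\le n}\frac{r_i}{s_i}<1. \tag{2.3}$$

*Moreover, $z^{(k)}$ converges to the unique solution of the LCP$(q,A)$.*

**Proof.** Given $y\in\mathbb{R}^n$, choose $i$ with $|y_i|=\|y\|v_i$. Since $m_{ii}>0$ and $|y_j|\le\|y\|v_j$ for all $j$,

$$|((\Omega_2+M)y)_i|\ge(\omega_i+m_{ii})|y_i|-\sum_{j\ne i}|m_{ij}||y_j|\ge s_i\|y\|. \tag{2.4}$$

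As $s_i>0$, the matrix $\Omega_2+M$ is nonsingular. So (1.4) has the form $x^{(k+1)}=F(x^{(k)})$ for a map $F:\mathbb{R}^n\to\mathbb{R}^n$.

For $x,x'\in\mathbb{R}^n$, apply (2.4) to $y=F(x)-F(x')$. Using $\big||x|-|x'|\big|\le|x-x'|\le\|x-x'\|v$, we get

$$s_i\|F(x)-F(x')\|\le\big|\big(N(x-x')+(\Omega_2-B)(|x|-|x'|)\big)_i\big|\le r_i\|x-x'\|.$$

Thus $F$ has Lipschitz constant at most $\theta$, and $\theta<1$ by Lemma 2.1. By Banach's fixed point theorem, $F$ has a unique fixed point $x^*$, and (2.3) holds. The fixed points of $F$ are the solutions of (1.3), so the last assertion follows from (1.2). □

We now compare this argument with the one in [7], which relies on the following facts:

- the LCP$(q,A)$ is solvable for an $H_+$-matrix $A$;
- the comparison and diagonal scaling theorems for $M$-matrices;
- the bound $|K^{-1}|\le\langle K\rangle^{-1}$ for an $H$-matrix $K$, see [2];
- a positive-vector criterion for the spectral radius of a nonnegative matrix;
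- Hu's estimate [3] of $\|K^{-1}L\|_\infty$ for an SDD matrix $K$.

None of these is invoked above. The single line (2.4) replaces the matrix estimates, and solvability becomes a conclusion.

In addition, (2.2) replaces the two cases $\Omega_2e\ge D_A\Omega_1e$ and $\Omega_2e<D_A\Omega_1e$ of [7]. For $n\ge2$ these cases are not exhaustive, since the direction of the inequality may change from row to row. The argument in [7] can be completed by distinguishing the cases in each row, whereas (2.2) treats all rows at once.

The individual devices used here are classical. Viewing a modulus iteration as a contraction goes back to van Bokhoven's method for symmetric positive definite matrices, see [8, Chapter 9]. The choice of a largest component in (2.4) is the standard argument behind the bounds of Varah [9] and Hu [3]. The inequality $\langle B\rangle\ge C$, with its one-line proof, is Lemma 2.1 of [7], and the ratios $r_i/s_i$ occur there in the second case. Identities like $\max\{0,2t\}=|t|+t$ are commonly applied to relaxation parameters, as in the proof of [4, Theorem 4.3]. The simplification consists in merging the cases through (2.2) and applying (2.4) to the nonlinear step itself.

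For the MMS method, we recover Corollary 2.1 of [7].

**Corollary 2.1.** *Suppose that $A$ is an $H_+$-matrix, that $\Omega,V$ are positive diagonal matrices, and that $A=M-N$ is an $H$-splitting for which $(\langle M\rangle-|N|)V$ is SDD. If*

$$\Omega e>D_Ae-\frac12V^{-1}(\langle A\rangle+\langle M\rangle-|N|)Ve,$$

*then the MMS method converges for every $\gamma>0$ and every $x^{(0)}\in\mathbb{R}^n$.*

**Proof.** Apply Theorem 2.1 with $\Omega_1=\gamma^{-1}I$, $\Omega_2=\gamma^{-1}\Omega$ and the splitting $\gamma^{-1}M-\gamma^{-1}N$. □

The proof also shows that the assumptions on the splitting can be relaxed.

**Corollary 2.2.** *Let $A$ have positive diagonal, let $\Omega_1,\Omega_2,V$ be positive diagonal matrices, and let $A\Omega_1=M-N$. If (1.5) holds and*

$$(\langle A\Omega_1\rangle+\langle M\rangle-|N|)Ve>0,$$

*then all conclusions of Theorem 2.1 hold.*

**Proof.** The other assumptions of Theorem 1.1 served only to obtain (2.1), which is now assumed. □

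We close with two examples, both with $V=\Omega_1=I$.

**Example 2.1.** Let

$$A=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad M=2I,\quad N=\begin{bmatrix}0&-1\\-1&0\end{bmatrix}.$$

Here $\langle M\rangle-|N|=\langle A\rangle$ is an SDD nonsingular $M$-matrix, and (1.5) reads $\Omega_2e>e$. The matrix $\Omega_2=\operatorname{diag}(3/2,3)$ satisfies this condition but falls under neither case of [7]. We find $r=(5/2,3)^T$ and $s=(7/2,5)^T$, so Theorem 2.1 gives convergence with $\theta=5/7$.

For $\Omega_2=I$, the two sides of (1.5) are equal. With $q=-6e$, the step (1.4) sends $te$ to $(2-t)e$ for $t\ge0$. Starting from $x^{(0)}=0$, the vectors $z^{(k)}$ therefore alternate between $4e$ and $0$. So the strict inequality in (1.5) cannot in general be replaced by a weak one.

**Example 2.2.** As in [7, Example 2.2], let $n\ge3$ and

$$A=\operatorname{tridiag}(1,4,1),\quad M=\operatorname{tridiag}(2,4,0),\quad N=\operatorname{tridiag}(1,0,-1).$$

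The interior rows of $\langle M\rangle-|N|=\operatorname{tridiag}(-3,4,-1)$ sum to zero, so $V=I$ is not admissible in Theorem 1.1. However, all row sums of $\langle A\rangle+\langle M\rangle-|N|=\operatorname{tridiag}(-4,8,-2)$ are at least $2$. Hence Corollary 2.2 applies to $\Omega_2=\omega I$ for every $\omega>3$, with

$$\theta=\frac{4+|\omega-4|}{\omega+2}.$$

For the value $\omega=4$ tested numerically in [7], this gives $\theta=2/3$, independently of $n$.
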